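\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Relaxed Peaceman--Rachford Splitting Method beyond $2+\beta$:
A Counterexample and Corrected Convergence Results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A,B$ be maximal $\beta$-strongly monotone operators on $\R^n$, with
$\beta>0$. The main theorem of Sim (arXiv:2111.04177) asserts, under a
technical assumption, that accumulation points of the relaxed
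Peaceman--Rachford iterates yield the zero of $A+B$ whenever the relaxation
parameter $\theta$ belongs to $(2+\beta,\,2+\beta+\min\{\beta,1/\beta\})$. We
show that this theorem is false. A linear counterexample satisfying the
assumption exists for every $n\ge2$, every $\beta>0$ and every such $\theta$.
We then give short proofs of corrected statements. The iterates converge on
the whole interval if $n=1$, or if one operator is affine with symmetric
linear part, as in the weighted Lasso problem. If one operator is
$L$-Lipschitz, they converge for those $\theta=2+\beta+\epsilon$ in the
interval with $1+L^2<\beta(\epsilon+1/\epsilon)$, and this bound is sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\beta>0$ and let $A,B:\R^n\rightrightarrows\R^n$ be maximal
$\beta$-strongly monotone. This paper concerns the inclusion
\begin{equation}\label{MIP}
0\in(A+B)(u),
\end{equation}
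which we assume to be solvable. Its solution $u^*$ is then unique.

With $J_A=(I+A)^{-1}$, $J_B=(I+B)^{-1}$ and a parameter $\theta>0$, the relaxed
Peaceman--Rachford (PR) splitting method is the iteration
\begin{equation}\label{PR}
x_{k+1}=T(x_k),\qquad T(x):=x+\theta\bigl(J_B(2J_A(x)-x)-J_A(x)\bigr).
\end{equation}
Dong and Fischer \cite{Dong} proved convergence for $\theta<2+\beta$. Monteiro
and Sim \cite{Monteiro} added the endpoint $\theta=2+\beta$, and showed that
convergence can fail once $\theta$ reaches
\[
\bar\theta:=2+\beta+\min\{\beta,1/\beta\}.
\]
The remaining interval is the subject of Sim's paper \cite{Sim}. Its main
theorem \cite[Theorem 4.6]{Sim} states that, for
$2+\beta<\theta<\bar\theta$, every accumulation point $x^{**}$ of $\{x_k\}$
satisfies $J_A(x^{**})=u^*$. The only further hypothesis is that the iterates
eventually differ in every coordinate from a fixed point $x^*$ of $T$
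(Assumption \ref{ass:sim} below). Convergence of $\{x_k\}$ for single-valued
$A$ or $B$ is deduced in \cite[Corollary 4.7]{Sim}.

We do not give a simpler proof of that theorem as stated, because
\emph{the theorem and its corollary are false for every $n\ge2$}. For example,
take $\beta=1$ and $\theta=7/2\in(3,4)$. Then
\begin{equation}\label{example}
A=B=\begin{pmatrix}1&-1\\1&1\end{pmatrix}
\qquad\text{gives}\qquad
T=\frac1{25}\begin{pmatrix}-24&-7\\7&-24\end{pmatrix},
\end{equation}
which is a rotation. The orbit of $(1,1)^T$ stays on a circle about
$x^*=u^*=0$ and never meets a coordinate axis. Theorem \ref{thm:counter}
gives such an example for all $\beta>0$ and $2+\beta<\theta<\bar\theta$.
Together with \cite{Dong,Monteiro}, it shows that for $n\ge2$ convergence is
guaranteed exactly when $\theta\le2+\beta$.

We then prove the conclusions of \cite{Sim} under a different assumption on
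the iterates, which limits how much one of the operators rotates (Theorem
\ref{thm:main}). The proof needs one identity and one completed square, in
place of the coordinate ratios and Fritz John conditions of \cite{Sim}. The
new assumption holds under a sharp Lipschitz bound. It also holds whenever
$n=1$, a case that \cite[Remark 4.8]{Sim} attributes to an unpublished note
of the same author. A separate argument covers the whole interval when one
operator is affine with symmetric linear part (Theorem \ref{thm:affine}).

The earlier work closest to the counterexample is that of Huang, Ryu and Yin
\cite{Huang}. The map $(2J_B-I)(2J_A-I)$ is a composition of two
$\frac1{1+\beta}$-averaged maps, so it is $\frac2{2+\beta}$-averaged by a
result of Ogura and Yamada \cite{Ogura}. By \cite[Corollary 1]{Huang} this
constant cannot be lowered. The existence of unbounded orbits for
$\theta>2+\beta$ can be read off from their analysis, although they do not
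state it. What we add is an explicit bounded orbit that meets the hypotheses
of \cite{Sim}. We know of no earlier notice of the conflict with that paper.

Several tools are also borrowed. The reduction to complex numbers in
Proposition \ref{prop:vector} is the idea behind the scaled relative graph of
Ryu, Hannah and Yin \cite{Ryu}. Proposition \ref{prop:identity} is the usual
distance identity for (\ref{PR}); compare \cite[Lemma 5.2]{Sim}. Values
$\theta>2$ under strong monotonicity and Lipschitz continuity of one operator
appear in \cite{Giselsson,GiselssonBoyd}. Condat, Kitahara, Contreras and
Hirabayashi \cite{Condat} enlarged the relaxation range of forward--backward
splitting by a change of metric when one operator is affine and symmetric,
and Theorem \ref{thm:affine} is in the same spirit.

Section \ref{sec:technical} contains two inequalities, and Section
\ref{sec:prelim} rewrites (\ref{PR}) relative to a fixed point. Section
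\ref{sec:convergence} gives the counterexample, which does not depend on
these computations, followed by the corrected theorem. Rates are derived in
Section \ref{sec:rates}. Section \ref{sec:examples} treats (\ref{example})
and the weighted Lasso problem.

\subsection{Conventions and Notations}

The norm $\|\cdot\|$ is Euclidean. We identify $\R^2$ with $\C$.
Multiplication by $\sigma\in\C$ is then a maximal $\beta$-strongly monotone
operator when $\re\sigma\ge\beta$, and its Lipschitz constant is $|\sigma|$.
The only outside result used in our proofs is that the resolvent of a maximal
monotone operator is everywhere defined, single-valued and nonexpansive
\cite{Bauschke}.

We write $\theta=2+\beta+\epsilon$. For $0<\epsilon<\min\{\beta,1/\beta\}$, set
\[
\Lambda(\epsilon):=(\beta-\epsilon)(1/\epsilon-\beta)
=\beta(\epsilon+1/\epsilon)-1-\beta^2>0.
\]
For $u,a\in\R^n$ with $u\ne0$, define $\omega(u,a)\ge0$ by
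\[
\omega(u,a)^2:=\frac{\|a\|^2}{\|u\|^2}-\frac{\ip{a}{u}^2}{\|u\|^4},
\]
and put $\omega(0,a):=0$. For $u\neq0$, the component of $a$ orthogonal to $u$
has length $\omega(u,a)\|u\|$.

\section{Technical Results}\label{sec:technical}

In this section, $0<\epsilon<\min\{\beta,1/\beta\}$.

\begin{proposition}\label{prop:scalar}
Let $\sigma=s+it$ and $\tau=s'+it'$, where $s,s'\ge\beta$ and $t,t'\in\R$. The
symmetric function
\[
F(\sigma,\tau):=2s(1+|\tau|^2)+2s'(1+|\sigma|^2)-(\beta+\epsilon)|\sigma+\tau|^2
\]
satisfies
\[
F(\sigma,\tau)\ge
\frac{4\beta\epsilon}{\beta-\epsilon}\bigl(\Lambda(\epsilon)-t^2\bigr)
+(\beta-\epsilon)\Bigl(t'-\frac{\beta+\epsilon}{\beta-\epsilon}\,t\Bigr)^2,
\]
with equality if $s=s'=\beta$.
\end{proposition}

\begin{proof}
Expanding gives
\[
F=(s+s')\bigl[2+2ss'-(\beta+\epsilon)(s+s')\bigr]
+2st'^2+2s't^2-(\beta+\epsilon)(t+t')^2 .
\]
The bracket equals
\[
2(1-\beta\epsilon)+2(s-\beta)(s'-\beta)+(\beta-\epsilon)(s+s'-2\beta),
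\]
so it is at least $2(1-\beta\epsilon)>0$. Hence
\[
F\ge4\beta(1-\beta\epsilon)+(\beta-\epsilon)(t^2+t'^2)-2(\beta+\epsilon)tt',
\]
with equality if $s=s'=\beta$. Now complete the square in $t'$.
\end{proof}

\begin{proposition}\label{prop:vector}
Let $u,a,v,b\in\R^n$ satisfy $u-a=v+b$ and
\[
\ip{a}{u}\ge\beta\|u\|^2,\qquad \ip{b}{v}\ge\beta\|v\|^2,\qquad
\min\{\omega(u,a)^2,\omega(v,b)^2\}\le\Lambda(\epsilon).
\]
Then $2\ip{a}{u}+2\ip{b}{v}\ge(\beta+\epsilon)\|u-v\|^2$.
\end{proposition}

\begin{proof}
If $u=0$ or $v=0$, this follows from $\epsilon<\beta$. Assume both are
nonzero. Write $r:=u-a=v+b$ as $\|r\|e$ with $e$ a unit vector, and split
$u=u_1e+u_\perp$ and $v=v_1e+v_\perp$ orthogonally. Replace $r,u,v$ by the
complex numbers
\[
\|r\|,\qquad u_1+i\|u_\perp\|,\qquad v_1-i\|v_\perp\|,
\]
and replace $a,b$ by the new values of $u-r$ and $r-v$. This preserves the
Gram matrices of $(u,a)$ and of $(v,b)$, and does not decrease $\|u-v\|$. So
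we may assume that $u,a,v,b\in\C$.

Put $\sigma=a/u=s+it$ and $\tau=b/v=s'+it'$. Then $s,s'\ge\beta$,
$|t|=\omega(u,a)$ and $|t'|=\omega(v,b)$. Since $(1-\sigma)u=(1+\tau)v$, the
number $c=u/(1+\tau)$ satisfies $u=c(1+\tau)$ and $v=c(1-\sigma)$. Therefore
\begin{align}
&2\ip{a}{u}+2\ip{b}{v}-(\beta+\epsilon)\|u-v\|^2\nonumber\\
&\quad=|c|^2\bigl(2s|1+\tau|^2+2s'|1-\sigma|^2-(\beta+\epsilon)|\sigma+\tau|^2\bigr)
=|c|^2F(\sigma,\tau).\label{eq:planar}
\end{align}
This is nonnegative by Proposition \ref{prop:scalar} and the symmetry of $F$.
\end{proof}

\section{Preliminaries to Convergence Analysis}\label{sec:prelim}

A point $x$ is fixed by $T$ exactly when $u=J_A(x)$ also equals $J_B(2u-x)$,
that is, when $x-u\in A(u)$ and $u-x\in B(u)$. The fixed points are therefore
the points
\[
x^*=u^*+z^*,\qquad z^*\in A(u^*),\quad -z^*\in B(u^*).
\]
At least one exists, and there is only one if $A$ or $B$ is single-valued. Fix
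such a point and set
\begin{align*}
u_k&:=J_A(x_k)-u^*, & a_k&:=x_k-x^*-u_k,\\
v_k&:=J_B(2J_A(x_k)-x_k)-u^*, & b_k&:=u_k-a_k-v_k .
\end{align*}
By the definition of the resolvents, $z^*+a_k\in A(u^*+u_k)$ and
$-z^*+b_k\in B(u^*+v_k)$. Thus
\begin{equation}\label{eq:mono}
u_k-a_k=v_k+b_k,\qquad \ip{a_k}{u_k}\ge\beta\|u_k\|^2,\qquad
\ip{b_k}{v_k}\ge\beta\|v_k\|^2 .
\end{equation}

\begin{proposition}\label{prop:identity}
With $S_k:=\ip{a_k}{u_k}+\ip{b_k}{v_k}$, we have
\[
\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2
=\theta\bigl(2S_k-(\beta+\epsilon)\|u_k-v_k\|^2\bigr).
\]
\end{proposition}

\begin{proof}
Since $x_k-x^*=u_k+a_k$ and $x_{k+1}=x_k-\theta(u_k-v_k)$, the left side is
$2\theta\ip{u_k+a_k}{u_k-v_k}-\theta^2\|u_k-v_k\|^2$. The definition of $b_k$
gives $\ip{u_k+a_k}{u_k-v_k}=\|u_k-v_k\|^2+S_k$.
\end{proof}

\section{Nonconvergence and Convergence of $\{x_k\}$}\label{sec:convergence}

The hypothesis of \cite[Theorem 4.6]{Sim} is the following. It appears as
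\cite[Assumption 4.1]{Sim}, where both vectors are divided by $1+\beta$.

\begin{assumption}\label{ass:sim}
From some index $K_0$ on, no coordinate of $x_k-x^*$ is zero.
\end{assumption}

\begin{theorem}\label{thm:counter}
Let $n\ge2$, $\beta>0$ and $\theta=2+\beta+\epsilon$.
\begin{enumerate}
\item[(a)] If $0<\epsilon<1/\beta$, there are a linear $\beta$-strongly
monotone operator $A=B$ and a point $x_0$ with the following properties.
Assumption \ref{ass:sim} holds with $K_0=0$, the sequence $\{x_k\}$ is bounded
and does not converge, and $J_A(x^{**})\ne u^*$ for every accumulation point
$x^{**}$.
\item[(b)] For every $\epsilon>0$, there are such an operator and a point
$x_0$ for which Assumption \ref{ass:sim} holds and $\|x_k\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\re\sigma=\beta$. On $\R^n=\C\times\R^{n-2}$, define
\[
A(\zeta,y)=B(\zeta,y)=(\sigma\zeta,\,2\theta y).
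\]
This operator is linear and $\beta$-strongly monotone, hence maximal, and
$u^*=x^*=0$. We have $T=I-2\theta A(I+A)^{-2}$. Thus
$T(\zeta,y)=(\mu\zeta,\nu y)$, where
\[
\mu=\frac{h-2\theta}{h},\qquad h:=2+\sigma+\frac1\sigma,\qquad
\nu=1-\Bigl(\frac{2\theta}{1+2\theta}\Bigr)^2\in(0,1).
\]
Note that $\re h=2+\beta+\beta/|\sigma|^2$.

For (a), take $\sigma=\beta+i\sqrt{\beta/\epsilon-\beta^2}$. Then
$\re h=\theta$, so $\mu=-\bar h/h$ has modulus one. For (b), take
$|\sigma|^2>\beta/\epsilon$. Then $\re h<\theta$, so $|\mu|>1$.

In both cases start from $x_0=(e^{i\varphi},1,\dots,1)$, so that
$x_k=(\mu^ke^{i\varphi},\nu^k,\dots,\nu^k)$. Only countably many $\varphi$ put
some $\mu^ke^{i\varphi}$ on the real or imaginary axis. Any other $\varphi$
gives Assumption \ref{ass:sim} with $K_0=0$. This proves (b).

In case (a) the sequence is bounded, and it does not converge because
$\|x_{k+1}-x_k\|\ge|\mu-1|=2\theta/|h|>0$. Every accumulation point $x^{**}$
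has norm one. As $J_A$ is an invertible linear map, $J_A(x^{**})\ne0=u^*$.
\end{proof}

\begin{remark}\label{rem:errors}
Both lemmas on which \cite[Theorem 4.6]{Sim} rests are affected.

First, \cite[Lemma 4.4]{Sim} asserts that $\{x_k\}$ is bounded, contrary to
(b). The proof of its second assertion concludes that the terms of a series
tend to zero from the convergence of only a subsequence of the partial sums.

Second, \cite[Lemma 4.5]{Sim} is deduced from \cite[Proposition 2.3]{Sim}. The
latter claims that the system $x,z,x_1\ge0$, $y^2\le xz$, $x+x_1\le y+y_1$,
\[
y_1-\frac{1-\beta}{1+\beta}(x+x_1)-\frac{3\beta-\epsilon-2}{\theta}\,y
+\frac{2(1+\beta)(\beta-\epsilon)}{\theta^2}\,z\le0
\]
has only the zero solution. However, $x=1$, $x_1=0$, $y=\theta/(1+\beta)$,
$z=y^2$, $y_1=1-y$ is a solution, at which the displayed expression equals
$-2\epsilon/(1+\beta)$. By scaling, the minimization problem used in that proof
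is unbounded below. The Fritz John conditions are thus applied at a minimizer
that does not exist.
\end{remark}

From now on, $0<\epsilon<\min\{\beta,1/\beta\}$. We drop Assumption
\ref{ass:sim} and use the following condition in its place.

\begin{assumption}\label{ass:new}
$\displaystyle\limsup_{k\to\infty}\,
\min\{\omega(u_k,a_k)^2,\omega(v_k,b_k)^2\}<\Lambda(\epsilon)$.
\end{assumption}

\begin{lemma}\label{lem:descent}
Under Assumption \ref{ass:new}, there are $\delta>0$ and $k_0\ge0$ such that
\begin{equation}\label{eq:descent}
\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\ge\delta\bigl(\|u_k\|^2+\|v_k\|^2\bigr),
\qquad k\ge k_0 .
\end{equation}
\end{lemma}

\begin{proof}
By continuity of $\Lambda$, there are
$\epsilon'\in(\epsilon,\min\{\beta,1/\beta\})$ and $k_0$ such that the minimum
in Assumption \ref{ass:new} is at most $\Lambda(\epsilon')$ for $k\ge k_0$.
For these $k$, (\ref{eq:mono}) and Proposition \ref{prop:vector}, applied with
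$\epsilon'$, give $\|u_k-v_k\|^2\le2S_k/(\beta+\epsilon')$. Insert this in
Proposition \ref{prop:identity} and use $S_k\ge\beta(\|u_k\|^2+\|v_k\|^2)$. We
obtain (\ref{eq:descent}) with
$\delta=2\beta\theta(\epsilon'-\epsilon)/(\beta+\epsilon')$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $2+\beta<\theta<\bar\theta$ and let Assumption \ref{ass:new} hold. Then
$\{x_k\}$ is bounded and $J_A(x_k)\to u^*$. Every accumulation point $x^{**}$
is a fixed point of $T$, and $J_A(x^{**})$ solves (\ref{MIP}). If $A$ or $B$
is single-valued, then $x_k\to x^*$.
\end{theorem}

\begin{proof}
Summing (\ref{eq:descent}) shows that $\{x_k\}$ is bounded and that
$u_k,v_k\to0$. Hence $J_A(x_k)\to u^*$ and
$T(x_k)-x_k=\theta(v_k-u_k)\to0$. The claims about $x^{**}$ follow from the
continuity of $J_A$ and $T$. If $A$ or $B$ is single-valued, $x^*$ is the only
fixed point, and so the only accumulation point.
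\end{proof}

\begin{corollary}\label{cor:main}
Let $2+\beta<\theta<\bar\theta$. Suppose that $n=1$, or that $A$ or $B$ is
$L$-Lipschitz with
\begin{equation}\label{eq:L}
1+L^2<\beta(\epsilon+1/\epsilon).
\end{equation}
Then, for every $x_0$, Assumption \ref{ass:new} holds, (\ref{eq:descent})
holds with $k_0=0$, and $\{x_k\}$ converges to a fixed point of $T$.
\end{corollary}

\begin{proof}
If $n=1$, then $\omega$ vanishes identically. If $A$ is $L$-Lipschitz, then
$\|a_k\|\le L\|u_k\|$, so (\ref{eq:mono}) and (\ref{eq:L}) give
$\omega(u_k,a_k)^2\le L^2-\beta^2<\Lambda(\epsilon)$. The same argument
applies to $B$. These bounds hold for every $k$ and every choice of the fixed
point $x^*$, and hence so does (\ref{eq:descent}). By Theorem \ref{thm:main}
we may choose $x^*$ to be an accumulation point. Then $\|x_k-x^*\|$ is
nonincreasing and has a subsequence tending to zero.
\end{proof}

\begin{remark}\label{rem:sharp}
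Equality cannot be allowed in Assumption \ref{ass:new} or in (\ref{eq:L}). On
$\C$, let $A$ and $B$ be multiplication by
\[
\sigma=\beta+i\sqrt{\Lambda(\epsilon)},\qquad
\tau=\beta+i\,\frac{\beta+\epsilon}{\beta-\epsilon}\sqrt{\Lambda(\epsilon)},
\]
in either order, and let $x_0\ne0$. Proposition \ref{prop:scalar} gives
$F(\sigma,\tau)=0$. By (\ref{eq:planar}) and Proposition \ref{prop:identity},
$\|x_k\|=\|x_0\|$ for all $k$, while $x^*=u^*=0$. Both conditions hold with
equality, the second with $L=|\sigma|$.
\end{remark}

\section{Results on Convergence Rates}\label{sec:rates}

\begin{theorem}\label{thm:rates}
Let Assumption \ref{ass:new} hold, and take $\delta,k_0$ from Lemma
\ref{lem:descent}. For $k>k_0$,
\[
\min_{k_0\le j<k}\|x_{j+1}-x_j\|^2\le
\frac{2\theta^2\|x_{k_0}-x^*\|^2}{\delta\,(k-k_0)} .
\]
If in addition $A$ or $B$ is $L$-Lipschitz, then for $k\ge k_0$,
\[
\|x_{k+1}-x^*\|^2\le\Bigl(1-\frac{\delta}{4+(1+L)^2}\Bigr)\|x_k-x^*\|^2 .
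\]
\end{theorem}

\begin{proof}
For the first bound, sum (\ref{eq:descent}) and use
$\|x_{j+1}-x_j\|^2\le2\theta^2(\|u_j\|^2+\|v_j\|^2)$. For the second, note that
$x_k-x^*=u_k+a_k=2u_k-v_k-b_k$. Since $\|a_k\|\le L\|u_k\|$ or
$\|b_k\|\le L\|v_k\|$, we get
\[
\|x_k-x^*\|^2\le\bigl(4+(1+L)^2\bigr)\bigl(\|u_k\|^2+\|v_k\|^2\bigr).
\]
Combine this with (\ref{eq:descent}).
\end{proof}

The next result needs no assumption on the iterates and no bound on a
Lipschitz constant.

\begin{theorem}\label{thm:affine}
Let $2+\beta<\theta<\bar\theta$, and suppose that $A$ or $B$ has the form
$u\mapsto Qu+q$ with $Q$ symmetric. Then $T$ is a contraction in a weighted
Euclidean norm. In particular, $x_k\to x^*$ $R$-linearly for every $x_0$.
\end{theorem}

\begin{proof}
Put $\eta=\theta/2$, $R_A=2J_A-I$ and $R_B=2J_B-I$, so that
$T=(1-\eta)I+\eta R_BR_A$. For $M\in\{A,B\}$, we use the decomposition
(compare \cite{Giselsson})
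\begin{equation}\label{eq:N}
R_M=-\frac{\beta I+N_M}{1+\beta},\qquad N_M:=I-2(1+\beta)J_M .
\end{equation}
The map $N_M$ is nonexpansive. Indeed, if two points differ by $\xi$ and their
images under $J_M$ differ by $p$, then $\ip{\xi}{p}\ge(1+\beta)\|p\|^2$, which
is equivalent to $\|\xi-2(1+\beta)p\|\le\|\xi\|$.

Work in an orthonormal eigenbasis of $Q$, with eigenvalues $s_j\ge\beta$. For
the affine operator $M$, the map $R_M$ has linear part $-D$, where $D$ is
diagonal with entries
\[
\lambda_j=\frac{s_j-1}{s_j+1}\in[m,1),\qquad m:=\frac{\beta-1}{\beta+1}.
\]
Set $\kappa=\eta/(1+\beta)$ and $g_j=1-\eta+\kappa\beta\lambda_j$. Then
\[
g_j+\kappa\lambda_j=1-\eta(1-\lambda_j),\qquad
g_j-\kappa\lambda_j=1-\eta(1-m\lambda_j).
\]
Both $\lambda_j$ and $m\lambda_j$ lie in $[\min\{m,m^2\},1)$, and
$1-\min\{m,m^2\}=4/\bar\theta$. Hence $g_j\pm\kappa\lambda_j$ lie in
$[1-2\theta/\bar\theta,1)\subset(-1,1)$, that is,
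$|g_j|+\kappa|\lambda_j|<1$. Choose $\rho<1$ such that
\[
w_j:=\rho-|g_j|>\kappa|\lambda_j|\qquad\text{for all }j .
\]
Let two points differ by $\xi$, and let their images under $T$ differ by
$\xi^+$.

If $A$ is the affine operator, (\ref{eq:N}) for $B$ gives
$\xi_j^+=g_j\xi_j+\kappa e_j$, where $\|e\|\le\|D\xi\|$. By the
Cauchy--Schwarz inequality,
$(\xi_j^+)^2\le\rho\,(|g_j|\xi_j^2+\kappa^2e_j^2/w_j)$. Since
$\kappa^2\|e\|^2\le\sum_jw_j^2\xi_j^2$, we get
\[
\sum_jw_j(\xi_j^+)^2\le\rho\sum_jw_j(|g_j|+w_j)\xi_j^2=\rho^2\sum_jw_j\xi_j^2 .
\]

If $B$ is the affine operator, (\ref{eq:N}) for $A$ gives
$\xi_j^+=g_j\xi_j+\kappa\lambda_je_j$, where $\|e\|\le\|\xi\|$. Now
$(\xi_j^+)^2\le\rho\,(|g_j|\xi_j^2+w_je_j^2)$, and so
\[
\sum_j\frac{(\xi_j^+)^2}{w_j}\le\rho\sum_j\Bigl(\frac{|g_j|}{w_j}+1\Bigr)\xi_j^2
=\rho^2\sum_j\frac{\xi_j^2}{w_j}. \qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

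We first verify (\ref{example}) in exact arithmetic. There $A=B$ is
multiplication by $1+i$, so $T$ is multiplication by
\[
1-\frac{7(1+i)}{(2+i)^2}=\frac{-24+7i}{25},
\]
which has modulus one. Take $x_0=1+i$. Modulo $5$ in the Gaussian integers, we
have $-24+7i\equiv1+2i$ and $(1+2i)^2\equiv2(1+2i)$. Hence, for $k\ge1$,
\[
25^kx_k=(-24+7i)^k(1+i)\equiv2^{k-1}(-1+3i)\pmod 5 .
\]
Neither coordinate of $x_k$ is ever zero, so Assumption \ref{ass:sim} holds.
Yet
\[
\|J_A(x_k)-u^*\|=\sqrt{2/5},\qquad\|x_{k+1}-x_k\|=14/5
\qquad\text{for all }k .
\]
Here $B$ has Lipschitz constant $\sqrt2<1+\beta$. The example therefore also
contradicts \cite[Corollary 5.6]{Sim}, which claims linear convergence
whenever the Lipschitz constant of $B$ is less than $1+\beta$.

Next, the experiments in \cite[Section 6]{Sim} concern the weighted Lasso
problem of minimizing $\frac12\|Cu-b\|^2+\|Wu\|_1$. With
$\beta=\lambda_{\min}(C^TC)/2>0$, the operators used there are
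\[
A(u)=(C^TC-\beta I)u-C^Tb,\qquad B=\partial\|W\cdot\|_1+\beta I .
\]
The first is affine with symmetric linear part. Theorem \ref{thm:affine} thus
proves $R$-linear convergence for all these instances, from every starting
point and for every $\theta\in(2+\beta,\bar\theta)$. This explains why the
experiments showed no failure in that interval.

\section{Conclusion}\label{sec:conclusion}

The main theorem of \cite{Sim} is true for $n=1$, where its technical
assumption is unnecessary. It is false for every $n\ge2$ at every parameter
value it covers. In those dimensions, $\beta$-strong monotonicity alone
guarantees convergence of the relaxed PR method only for $\theta\le2+\beta$.
Convergence for $2+\beta<\theta<\bar\theta$ is restored by the sharp Lipschitz
bound (\ref{eq:L}), or by one operator being affine with symmetric linear
part. We have not determined the admissible range when $A$ and $B$ are
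subdifferentials of arbitrary $\beta$-strongly convex functions.

\end{document}
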